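# Worst-Case Sampling in Nonlinear Observability: Sharp Reconstruction Orders for Generic Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the choice of measurement times can degrade the noise exponent of state reconstruction. We consider a smooth autonomous flow in dimension $n\ge2$, a generic sensor, and all schedules of $m$ samples simultaneously, at states whose $m$ sampled positions are distinct. For a scalar sensor, every such state that is locally identifiable can be reconstructed locally from noise of size $\delta$ with error $O(\delta^{1/k_\star})$. Here $k_\star=3$ for $m=n$, $k_\star=2m-1$ for $n<m\le2n$, and $k_\star=1+2\lfloor (m-1)/(m-2n+1)\rfloor$ for $m\ge2n$. In the last range, local identifiability is automatic. For every nonzero vector field, the bound is attained on an open set of sensors. Thus the worst finite order rises to $4n-1$ and then returns to three at $m=4n-2$. From $m=4n-1$ on, a schedule that is singular at an aperiodic state is necessarily injective on the set of all aperiodic states, and its minimax risk on compact subsets with that state in their interior obeys an explicit cubic law. Vector sensors are also covered.

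## I. Introduction

The classical genericity results for sampled observation fix the schedule first. Under suitable hypotheses on the dynamics, $2n+1$ samples of a generic output then determine an $n$-dimensional state [2]–[4]. Embedding theorems are also available for certain nonuniform sampling mechanisms [5]. If the sensor is fixed first and the times vary freely, rank-deficient schedules can be unavoidable, however many samples are taken.

Baranowski [1] measured the effect of such a schedule by its *robust reconstruction order* $k$, which corresponds to a minimax error of order $\delta^{1/k}$. He gave conditions under which $k=3$, computed the leading constant, and analyzed timing perturbations. Sharp sample counts for minimax reconstruction of linear systems, where the exponent does not change, appear in [6]. In singularity theory, the counterpart of $k$ is the double point exponent of an individual analytic germ [7]. Injective germs of every odd order appear in the classifications [8], [9].

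These results leave a question about the range of the phenomenon: **once the sensor is fixed, how large a reconstruction order can timing alone produce?** Each additional sample supplies more data, but it also supplies another time that can be badly chosen. We determine the balance between these effects. To our knowledge, no bound valid over all schedules has been given before.

The contributions concern generic sensors and trajectories whose sampled states are distinct.

- We bound the order at every locally identifiable state, for every schedule, in terms of the state, output and sample dimensions alone. No corank assumption is needed.
- We show that each odd order from three up to this bound occurs on an open set of sensors, for every nonzero vector field.
- With at least $4n-2$ scalar samples, we prove that every singularity is cubic and compute its modulus. These singularities all lie outside the cubic class treated in [1].
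- With at least $4n-1$ scalar samples, we prove that rank loss at one aperiodic state implies global injectivity on the aperiodic states. This threshold is sharp whenever those states have nonempty interior.

The upper bound adapts Thom's method of generically extending a jet [10] to pairs of states. It also uses a Kuo-type gradient condition [11], the idea behind the Sard theorem for asymptotic critical values [12], and Ekeland's penalization argument [13]. The lower bound starts from the cusp and $B_j$ singularities of [8], [9] and shows that sampling times suffice to unfold them.

Section II fixes the setting. Section III gives the sharp order, Section IV treats long schedules, and Section V contains two examples. The main proofs are in the appendices.

## II. Bounded-Noise Reconstruction Over All Schedules

Let $f$ be a smooth complete vector field on $\mathbb R^n$, $n\ge2$, with flow $\phi_t$. Let $h:\mathbb R^n\to\mathbb R^p$ be a smooth sensor. A schedule is $\tau=(t_1,\dots,t_m)$, where $0=t_1<\dots<t_m$ and $m\ge2$. Its sampled-output map is

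$$
\mathcal H_\tau(x)=\big(h(\phi_{t_1}x),\dots,h(\phi_{t_m}x)\big)\in\mathbb R^q,\qquad q=mp\ge n.
$$

The schedule is *singular* at $\bar x$ if $D\mathcal H_\tau(\bar x)$ has a nontrivial kernel, and *regular* there otherwise.

For a continuous map $F$ on a compact set $X$, let $R_X^\star(F,\delta)$ be the minimax $\ell_\infty$ state error under output noise of $\ell_\infty$ norm at most $\delta$. By [1, Proposition 1],

$$
R_X^\star(F,\delta)=\tfrac12\sup\{\|x-x'\|_\infty:\ x,x'\in X,\ \|F(x)-F(x')\|_\infty\le2\delta\}.\tag{1}
$$

Following [1], set

$$
\mu^{(k)}(F,\bar x)=\liminf_{x,x'\to\bar x,\ x\ne x'}\frac{\|F(x)-F(x')\|_\infty}{\|x-x'\|_\infty^k}.
$$

The map has *order $k$* at $\bar x$ if $0<\mu^{(k)}<\infty$. Below, $|\cdot|$ is the Euclidean norm, and $\gamma,C$ are positive constants that may change from line to line.

**Definition 1 (Nonreturning configurations).** The pair $(\bar x,\tau)$ is *nonreturning* if the states $\phi_{t_i}\bar x$ are distinct. We write $U$ for the set of *aperiodic* states, those that are neither equilibria nor periodic.

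Nonreturning configurations form an open set in a space of dimension $n+m-1$. They include $(\bar x,\tau)$ for every $\bar x\in U$ and every $\tau$.

**Definition 2 (Generic sensor).** Let $\mathcal G$ be the space of polynomial maps $\mathbb R^n\to\mathbb R^p$ of degree at most $3m^2$. A property is *generic* if, for every smooth $h_0$, it holds for $h=h_0+g$ for Lebesgue-almost every $g\in\mathcal G$.

This is prevalence in the sense used in [4]. We need the following standard form of transversality.

**Lemma 1 (Avoidance).** Let $A$ be a manifold, and let $\mathcal E:A\times\mathcal G\to\mathbb R^\ell$ be smooth and affine in $g$. Let $\Sigma\subset\mathbb R^\ell$ be semialgebraic of codimension greater than $\dim A$. For almost every $g$, we have $\mathcal E(a,g)\notin\Sigma$ at every $a$ for which $\mathcal E(a,\cdot)$ is onto.

*Proof.* Over the open set of such $a$, the map $\mathcal E$ is a submersion. The preimage of $\Sigma$ is therefore a finite union of manifolds of dimension less than $\dim\mathcal G$. Its projection to $\mathcal G$ has measure zero. ∎

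Polynomials of degree at most $b(\ell+1)-1$ interpolate arbitrary $\ell$-jets at $b$ distinct points. Hence $\mathcal G$ interpolates $(2m-1)$-jets at $m$ points and $1$-jets at $3m$ points. Since each $\phi_t$ is a diffeomorphism, Lemma 1 has the following consequence.

**(G)** Fix a semialgebraic set of jets of order at most $2m-1$ and codimension at least $n+m$. For a generic sensor, the jet of $\mathcal H_\tau$ at $\bar x$ avoids this set at every nonreturning configuration.

## III. The Worst Reconstruction Order

Define

$$
\boxed{\;c=\max\{1,\,q-2n+1\},\qquad
k_\star=\begin{cases}3,&q=n,\\[2pt] 1+2\left\lfloor\dfrac{m-1}{c}\right\rfloor,&q>n.\end{cases}\;}\tag{2}
$$

**Theorem 1 (Order bound for all schedules).** For a generic sensor, the following hold at every nonreturning configuration $(\bar x,\tau)$.

(a) If $q\ge2n$, then $\mathcal H_\tau$ is injective near $\bar x$.

(b) If $\mathcal H_\tau$ is injective near $\bar x$, then $\mu^{(k_\star)}(\mathcal H_\tau,\bar x)>0$. Moreover, on a sufficiently small closed ball $X$ about $\bar x$, and for all $\tau'$ near $\tau$,

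$$
R_X^\star(\mathcal H_{\tau'},\delta)\le C\left(\delta^{1/k_\star}+|\tau'-\tau|^{1/(k_\star-1)}\right).\tag{3}
$$

The second term is omitted when $k_\star=1$. The ball and the constant may depend on $(\bar x,\tau)$.

**Theorem 2 (Sharpness for every flow).** Let $(\bar x,\bar\tau)$ be nonreturning, and let $k$ be odd with $3\le k\le k_\star$. There is a sensor $h_*$ with the following property. Every smooth sensor sufficiently $C^{k+2}$-close to $h_*$ near the sampled states has a nonreturning configuration $(x,\tau)$ near $(\bar x,\bar\tau)$ of order exactly $k$. On small balls $X$ about $x$,

$$
R_X^\star(\mathcal H_\tau,\delta)\asymp\delta^{1/k}\qquad(\delta\downarrow0).
$$

For scalar sensors, the first values of $k_\star$ are as follows.

| $m$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|
| $n=2$ | 3 | 5 | **7** | 5 | 3 | 3 | 3 | 3 | 3 |
| $n=3$ | – | 3 | 7 | 9 | **11** | 7 | 5 | 5 | 3 |

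The maximum is $4n-1$, attained at $m=2n$. The initial increase is consistent with the fact that adding a sample to a given schedule never increases the risk. An added sample can turn a locally ambiguous configuration into one that is identifiable only at high order.

Theorem 1 rests on two estimates for smooth germs $F:(\mathbb R^n,0)\to\mathbb R^q$. The first says that each increase of the order by two costs at least $c$ conditions.

**Proposition 1 (Cost of high order).** Let $j\ge0$, with $j\ge1$ if $q<2n$. There is a semialgebraic set $\Sigma_j$ of $(2j+1)$-jets with

$$
\operatorname{codim}\Sigma_j\ge n+(j+1)c
$$

and the following property. Suppose that the jet of $F$ is outside $\Sigma_j$, and that either $q\ge2n$ or $F$ is injective near $0$. Then, near $0$,

$$
|F(x)-F(x')|\ge\gamma\,|x-x'|\,(|x|+|x'|)^{2j}.\tag{4}
$$

**Proposition 2 (Square maps).** For $q=n$, there is a semialgebraic set of $3$-jets, of codimension at least $2n+1$, outside which every injective germ satisfies $\mu^{(3)}(F,0)>0$.

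These propositions are proved in Appendices A and B. Theorem 2 is proved in Appendix C.

*Proof of Theorem 1.* If $q>n$, take $j=\lfloor(m-1)/c\rfloor$. Then $(j+1)c\ge m$ and $2j+1\le2m-1$, so (G) applies to $\Sigma_j$. Inequality (4) gives (a) and $\mu^{(k_\star)}>0$. If $q=n$, then $m\le n$, and (G) applies to the set in Proposition 2.

On a small ball, the map $\mathcal H_{\tau'}-\mathcal H_\tau$ has Lipschitz constant $O(|\tau'-\tau|)$. Two states at distance $r$ therefore have output separation at least $\gamma r^{k_\star}-C|\tau'-\tau|r$. Equation (1) gives (3). ∎

The nonreturning hypothesis cannot simply be removed. Sample a periodic orbit at multiples of its period with a scalar sensor. On that orbit, $\mathcal H_\tau=(h,\dots,h)$. This map is not injective near a maximum of $h$ on the orbit, for any $m$.

## IV. Long Singular Schedules

Assume now that $q\ge2n$. At a singular point $\bar x$ of $F=\mathcal H_\tau$, put $J=DF(\bar x)$ and choose $v\in\ker J$ with $\|v\|_\infty=1$. Define

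$$
V=\operatorname{Im}J+\operatorname{Im}D^2F(\bar x)[v,\cdot\,],\qquad
\Gamma=\operatorname{dist}_\infty\!\big(D^3F(\bar x)[v,v,v],\,V\big).
$$

The number $\Gamma$ is the value of a linear program in the trajectory sensitivities.

**Theorem 3 (Cubic law and global injectivity).** Let $q\ge2n$.

(a) Suppose $2c\ge m$, which for $p=1$ means $m\ge4n-2$. For a generic sensor, every singular nonreturning configuration has corank one, $\dim V=2n-1$, and

$$
\boxed{\;\mu^{(3)}(\mathcal H_\tau,\bar x)=\Gamma/24>0.\;}\tag{5}
$$

(b) Suppose $2c>m$, which for $p=1$ means $m\ge4n-1$. For a generic sensor, every schedule that is singular at some $\bar x\in U$ is injective on $U$ and regular on $U\setminus\{\bar x\}$. For every compact $X\subset U$ with $\bar x$ in its interior,

$$
\boxed{\;R_X^\star(\mathcal H_\tau,\delta)=\left(\frac{6\delta}{\Gamma}\right)^{1/3}+o(\delta^{1/3}).\;}\tag{6}
$$

(c) Suppose $2c\le m$ and $U$ has nonempty interior. There is a nonempty open set of sensors, each having a schedule that is singular at a point of $U$ and is not injective on $U$.

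The proof is in Appendix D. A singular point uses $c$ of the $m-1$ free times, and a pair of indistinguishable states uses $c-1$. Under the hypothesis of (b), there are too few times for both.

The threshold in (a) is also sharp, since Theorem 2 produces order five when $2c<m$.

The cubic theorem of [1] assumes $D^2F[v,\cdot\,]\in\operatorname{Im}J$, that is, $\dim V=n-1$. This fails at every singularity in part (a). The basic model here is the cusp $(y,z)\mapsto(y,z^2,yz,z^3)$. Moving the midpoint of a state pair cancels all output components in $V$, so the modulus is a distance to $V$.

## V. Benchmarks

### A. Damped pendulum: rank loss certifies injectivity

Consider $\ddot\theta+2\zeta\dot\theta+\sin\theta=0$ with $0<\zeta<1$. Let $\mathcal B$ be the basin of the origin with the origin removed, so that $\mathcal B\subset U$. Let $h$ be any scalar sensor with $Dh(0)\ne0$.

For $x\in\mathcal B$ and $v\ne0$, the variation $\xi(t)=D\phi_t(x)v$ solves a linear equation whose matrix tends to a matrix with nonreal eigenvalues. In suitable linear coordinates, its polar angle has a nonzero limiting rate. Since $Dh(\phi_tx)\to Dh(0)$, the function $Dh(\phi_tx)\xi(t)$ has infinitely many zeros. Choosing $v\in\ker Dh(x)$ makes $t=0$ one of them. Thus **every state in $\mathcal B$ is singular for schedules of every length**.

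The same argument, with derivatives averaged along the segment joining two trajectories, applies to any two states of $\mathcal B$ with $h(x)=h(x')$. They are indistinguishable for some schedule of each length.

For a generic sensor and $m\ge7$, Theorem 3 shows that these two families of schedules are disjoint. Every schedule that fails the rank test somewhere in $\mathcal B$ distinguishes all states of $\mathcal B$. Every schedule that confuses two states of $\mathcal B$ passes the rank test throughout $\mathcal B$.

### B. Planar drift: a persistent seventh-order schedule

Take $\dot y=1$, $\dot z=0$, and $\bar\tau=(0,1,2,3)$. Choose a scalar sensor for which, near the origin,

$$
\mathcal H_{\bar\tau}(y,z)=\left(z^7-yz,\;\; yz-y-\tfrac12z^2,\;\; y+yz^3,\;\; \tfrac12z^2+yz^5\right).
$$

The states $(0,\pm s)$ have output separation $2|s|^7$. Delaying the last three samples by $\varepsilon_2,\varepsilon_3,\varepsilon_4$ adds $\varepsilon_2z+\varepsilon_3z^3+\varepsilon_4z^5$ to the sum of the outputs.

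This is the construction of Appendix C with $n=2$ and $m=4$. After any sufficiently small smooth perturbation of the sensor, the three times can be retuned to recover an exact $\delta^{1/7}$ rate. By Theorem 1, a generic sensor admits nothing worse at a nonreturning configuration.

## VI. Conclusion

For generic sensors and nonreturning trajectories, formula (2) gives the largest finite reconstruction order that timing can produce. With scalar output, the cubic law is the only finite singular law for $m=n$ and for $m\ge4n-2$. Higher orders persist for every intermediate number of samples. From $4n-1$ samples on, rank loss at an aperiodic state rules out ambiguity among aperiodic states.

The results do not cover equilibria, where the benchmarks of [1] are posed. It also remains to determine which orders other than odd integers persist below $k_\star$.

## Appendix A. Proof of the Codimension Estimate

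We identify jets with Taylor polynomials. We use the following facts about semialgebraic sets [14]: stability under first-order definitions, the fiber dimension formula, semialgebraic choice, and $\dim(\overline S\setminus S)<\dim S$ for nonempty $S$.

Write a pair as $(x,x+w)$ with $w\ne0$, and set

$$
r=|w|,\qquad \rho=|(x,w)|,\qquad \Delta F=F(x+w)-F(x),\qquad \mathcal D=(\rho\,\partial_x,\ r\,\partial_w).
$$

Failure of (4) means that $\Delta F=o(r\rho^{2j})$ along a sequence with $\rho\to0$. It implies failure for every smaller $j$.

### 1. The initial set

**Lemma 2.** If $F$ is injective near $0$, $J=DF(0)$, and $0\ne v\in\ker J$, then

$$
\operatorname{Im}J+\operatorname{Im}D^2F(0)[v,\cdot\,]\ne\mathbb R^q.
$$

*Proof.* The divided difference

$$
\frac{F(x+su)-F(x-su)}{2s}=\frac12\int_{-1}^1DF(x+tsu)u\,dt\tag{7}
$$

extends smoothly to $s=0$ and vanishes at $(x,u,s)=(0,v,0)$. Its derivative in $(x,u)$ there has the image displayed in the lemma. If this derivative were onto, the implicit function theorem would give zeros with small $s\ne0$, contradicting injectivity. ∎

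If $q\ge2n$, let $\Sigma_0$ consist of the $1$-jets with $\operatorname{rank}J<n$. Its codimension is $q-n+1=n+c$.

If $q<2n$, let $\Sigma_0$ consist of the $2$-jets for which there are nonzero $v,\lambda$ with

$$
Jv=0,\qquad \lambda^TJ=0,\qquad \lambda^TD^2F(0)[v,\cdot\,]=0.
$$

For fixed $v,\lambda$, these are $(q+n-1)+n$ independent linear conditions. The two directions have $n+q-2$ parameters. Hence the codimension is at least $n+1=n+c$.

A germ with injective derivative satisfies (4). Consequently, under the hypotheses of Proposition 1, failure of (4) puts the jet in $\Sigma_0$. For $q<2n$, this uses Lemma 2.

### 2. Limit values of a difference quotient

Fix $j\ge1$ and let $G(x)=|x|^{2j}x$, with components $G_1,\dots,G_n$. Then

$$
w^T\Delta G\ge r^2\int_0^1|x+tw|^{2j}\,dt\ge\gamma r^2\rho^{2j}.\tag{8}
$$

The last inequality follows from homogeneity and compactness of the unit sphere in $(x,w)$.

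For a polynomial map $P$ of degree at most $2j+1$ and an index $\alpha$, define

$$
\Psi_P=\frac{\Delta P}{\Delta G_\alpha}\quad\text{on}\quad\Omega=\{(x,w):\Delta G_\alpha\ne0\}.
$$

Let $K_\alpha(P)\subset\mathbb R^q$ be the set of limits of $\Psi_P$ along sequences in $\Omega$ with $\rho\to0$. When $q<2n$, we admit only sequences along which $\lambda^T\mathcal D\Psi_P\to0$ for some sequence of unit vectors $\lambda$.

The relation $a\in K_\alpha(P)$ is semialgebraic in $(a,P)$. Adding $aG_\alpha$ to $P$ adds the constant $a$ to $\Psi_P$, so

$$
K_\alpha(P+aG_\alpha)=K_\alpha(P)+a.\tag{9}
$$

**Lemma 3.** $\dim K_\alpha(P)\le q-c$.

*Proof.* Suppose $q\ge2n$. The set $\{0\}\times K_\alpha(P)$ lies in the frontier of the $2n$-dimensional graph of $\Psi_P$. Its dimension is at most $2n-1=q-c$.

Suppose $q<2n$, so that $c=1$. If the assertion fails, $K_\alpha(P)$ contains an open ball $A$. Choose semialgebraic functions $(x,w,\lambda)(a,t)$ on $A\times(0,1)$ such that $(x,w)\in\Omega$, $|\lambda|=1$, and

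$$
\rho+|\Psi_P(x,w)-a|+|\lambda^T\mathcal D\Psi_P(x,w)|<t.
$$

We use the Puiseux theorem with parameters [15] in this form: a bounded semialgebraic map on $A\times(0,1)$ extends analytically across $\sigma=0$ after passing to a smaller open ball and substituting $t=\sigma^\ell$ for some integer $\ell\ge1$. Apply it to $(x,w,\Psi_P(x,w))$.

An analytic map $u(a,\sigma)\not\equiv0$ has the form $\sigma^b\tilde u(a,\sigma)$ with $\tilde u(\cdot,0)\not\equiv0$. At every $a$ with $\tilde u(a,0)\ne0$, it satisfies $|\partial_au|=O(|u|)$ as $\sigma\to0$. Choose $a$ for which this holds both for $u=w$ and for $u=(x,w)$. Then

$$
|\partial_aw|=O(r),\qquad|\partial_ax|=O(\rho).
$$

The chain rule gives $\lambda^T\partial_a[\Psi_P(x,w)]\to0$. However, the analytic extension of $\Psi_P(x,w)$ equals $a$ at $\sigma=0$, so its $a$-derivative tends to the identity. This contradicts $|\lambda|=1$. ∎

### 3. Passage from a smooth germ to its jet

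**Lemma 4.** Suppose that $F$ violates (4), and that either $q\ge2n$ or $F$ is injective near $0$. Its Taylor polynomial $P$ of degree $2j+1$ satisfies $0\in K_\alpha(P)$ for some $\alpha$.

*Proof.* Take pairs $(x_l,w_l)\to0$ with $\Delta F=o(r_l\rho_l^{2j})$. By (8), after passing to a subsequence, one index $\alpha$ satisfies $|\Delta G_\alpha|\ge\gamma r_l\rho_l^{2j}$ throughout.

If a smooth map $E$ has zero $\ell$-jet at the origin, $\ell\ge1$, Taylor's theorem gives

$$
|\Delta E|+|\mathcal D\Delta E|\le Cr\rho^\ell.\tag{10}
$$

Consider the rescaled neighborhoods

$$
(x,w)=(x_l+\rho_l\xi,\ w_l+r_l\omega),\qquad|(\xi,\omega)|\le\theta\le\tfrac14.
$$

On them, $r\asymp r_l$ and $\rho\asymp\rho_l$. Apply (10) to $G_\alpha$ with $\ell=2j$. For sufficiently small fixed $\theta$, it gives $|\Delta G_\alpha|\ge\frac\gamma2r_l\rho_l^{2j}$ on each neighborhood.

Now apply (10) to $F-P$ with $\ell=2j+1$. The quotient rule shows that $\Psi_F=\Delta F/\Delta G_\alpha$ differs from $\Psi_P$ by $O(\rho_l)$ in the $C^1$ norm in $(\xi,\omega)$. Since $\eta_l:=|\Psi_F(x_l,w_l)|\to0$, this proves the lemma for $q\ge2n$.

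For $q<2n$, injectivity implies that $\Psi_F$ has no zeros on these neighborhoods. Minimize

$$
|\Psi_F|+\sqrt{\eta_l}\,|(\xi,\omega)|^2
$$

over the closed ball of radius $\theta$. A minimizer satisfies $|\Psi_F|\le\eta_l$ and $|(\xi,\omega)|^2\le\sqrt{\eta_l}$, so it is interior for large $l$. At that point, $\lambda=\Psi_F/|\Psi_F|$ satisfies

$$
|\lambda^T\partial_{(\xi,\omega)}\Psi_F|\le2\theta\sqrt{\eta_l}.
$$

Along these minimizers, $\Psi_P\to0$ and $\lambda^T\mathcal D\Psi_P\to0$. ∎

### 4. Induction

Define $\Sigma_j$ as the set of $(2j+1)$-jets $P$ whose lower-order jet belongs to $\Sigma_{j-1}$ and for which $0\in K_\alpha(P)$ for some $\alpha$.

The first condition involves only terms of degree at most $2j$. For each $\alpha$, the set it defines is therefore a union of affine spaces $P+\mathbb R^qG_\alpha$. By (9) and Lemma 3, the condition $0\in K_\alpha$ has codimension at least $c$ in each such space. The fiber dimension formula yields

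$$
\operatorname{codim}\Sigma_j\ge\operatorname{codim}\Sigma_{j-1}+c\ge n+(j+1)c.
$$

By Step 1, Lemma 4 and induction, any germ that satisfies the hypotheses on $q$ or injectivity and violates (4) has its jet in $\Sigma_j$. This proves Proposition 1. ∎

## Appendix B. Proof for Square Maps

Let $q=n$, and let $F$ be injective near $0$. Regular germs satisfy the conclusion of Proposition 2.

**Corank one.** After one of finitely many coordinate permutations, the first $n-1$ outputs and the last state coordinate form local coordinates $(y,z)$. Then $F=(y,g(y,z))$ and $g_z(0)=0$.

On a small box, $g(y,z')-g(y,z)$ is nonzero for $z'>z$, and hence has constant sign. Thus $g$ is monotone in $z$, and $g_z$ has an extremum at $0$. In particular, $Dg_z(0)=0$ and $D^2g_z(0)$ is semidefinite.

If $g_{zzz}(0)=0$, semidefiniteness forces $Dg_{zz}(0)=0$. The equations

$$
g_z(0)=0,\qquad Dg_z(0)=0,\qquad Dg_{zz}(0)=0
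$$

have codimension $2n+1$. Indeed, with the first $n-1$ outputs fixed, the jet of $g$ is an invertible linear function of the jet of the last output. We exclude these jets.

Otherwise, $|g_{zzz}|\ge\gamma$ near $0$. The third finite difference of $g(y,\cdot)$ at four equally spaced points from $z$ to $z'$ has absolute value at least $\gamma|z-z'|^3/27$. By monotonicity, it is at most $4|g(y,z')-g(y,z)|$. For arbitrary nearby pairs it follows that

$$
|z-z'|^3\le C\big(|g(y,z)-g(y',z')|+|y-y'|\big).
$$

Hence $\mu^{(3)}>0$.

**Corank $\kappa\ge2$.** The matrices $J$ of this corank have codimension $\kappa^2$. Fix such a matrix, independent vectors $v_1,v_2\in\ker J$, and a complement $W$ of $\mathbb Rv_1$. By Lemma 2, neither

$$
D^2F(0)[v_1,\cdot\,]:\mathbb R^n\to\mathbb R^n/\operatorname{Im}J
\quad\text{nor}\quad
D^2F(0)[v_2,\cdot\,]:W\to\mathbb R^n/\operatorname{Im}J
$$

is onto. These two linear maps can be prescribed independently by the symmetric tensor $D^2F(0)$. Their failures of surjectivity have codimensions $n-\kappa+1$ and $n-\kappa$. The jets that satisfy the conclusion of Lemma 2 for every kernel vector thus have codimension at least

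$$
\kappa^2+2n-2\kappa+1=2n+(\kappa-1)^2\ge2n+1.
$$

Excluding them proves Proposition 2. ∎

## Appendix C. Proof of Sharpness

Write $k=2j+1$. Then $jc\le m-1$, and $j=1$ if $q=n$.

The state $\bar x$ is not an equilibrium. Choose coordinates $x=(y,z)\in\mathbb R^{n-1}\times\mathbb R$ centered there, with $f=\partial/\partial y_1$. Smooth changes of state coordinates preserve the order.

Since the sampled states are distinct, any smooth germ $F_0$ is the germ of $\mathcal H_{\bar\tau}$ for some sensor $h_*$. Delaying sample $i$ by $\varepsilon_i$ replaces $y_1$ by $y_1+\varepsilon_i$ in the $i$th output block.

### 1. The model

Choose $I\subset\{2,\dots,m\}$ with $jc$ elements. Label its elements bijectively by

$$
(d_i,\beta_i)\in\{0,\dots,j-1\}\times\{1,\dots,c\}.
$$

Let $E_i\in\mathbb R^q$ be the unit vector of the first output in sample $i$. Choose a linear map $\Lambda:\mathbb R^q\to\mathbb R^c$ with

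$$
\Lambda E_i=\mathbf e_{\beta_i}\quad(i\in I),\qquad \Lambda E_1=\mathbf 1=(1,\dots,1)^T.
$$

This map is onto, and its kernel contains $a=\sum_{d_i=0}E_i-E_1\ne0$. Let $L$ be a projection onto $\ker\Lambda$ with $LE_1=0$. Let $N(x)$ consist of the first $\min\{2n-2,q-1\}$ entries of

$$
(y_1,\dots,y_{n-1},\ z^2/2,\ zy_2,\dots,zy_{n-1}).
$$

*Case I: $q\ge2n$.* Choose a matrix $M$ whose columns, together with $a$, form a basis of $\ker\Lambda$. Set

$$
F_0=MN+y_1\Big(\sum_{i\in I}z^{2d_i+1}E_i-zE_1\Big)+z^kE_1.
$$

*Case II: $n\le q<2n$.* Choose $M$ whose columns form a basis of $\ker\Lambda$. Set

$$
F_0=MN+y_1\sum_{i\in I}z^{2d_i+1}(E_i-E_1)+(z|y|^2+z^k)E_1.
$$

In both cases, $\ker DF_0(0)$ is the $z$-axis. Delaying the samples in $I$ gives

$$
F_\varepsilon=F_0+\sum_{i\in I}\varepsilon_iz^{2d_i+1}E_i+\text{a constant}.
$$

### 2. Reduction to one variable

For $\zeta=(x,\nu)\in\mathbb R^n\times\mathbb R^{n-1}$, define

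$$
\Phi(\zeta,s,\varepsilon)=\frac{F_\varepsilon(x+s(\nu,1))-F_\varepsilon(x-s(\nu,1))}{2s}.
$$

By (7), this function is smooth and even in $s$. Direct calculation gives

$$
\Phi(0,s,\varepsilon)=s^{2j}E_1+\sum_{i\in I}\varepsilon_is^{2d_i}E_i,\qquad
D_\zeta\Phi(0,0,0)\zeta=M\widehat N(\zeta)+y_1a.\tag{11}
$$

Here $\widehat N$ is the corresponding truncation of $(\nu_1,\dots,\nu_{n-1},z,y_2,\dots,y_{n-1})$.

In Case I, the derivative in (11) is an isomorphism onto $\ker\Lambda$. Let $\hat\zeta(s,\varepsilon)$ be the local solution of $L\Phi=0$. Equation (11) yields

$$
\hat\zeta(s,0)=0,\qquad \partial_{\varepsilon_i}\hat\zeta(s,0)=O(s^{2d_i}).
$$

Also, $\Lambda D_\zeta\Phi(0,s,0)=O(s^2)$, since this matrix is even in $s$ and vanishes at $s=0$.

In Case II, the derivative in (11) is onto $\ker\Lambda$, so $\{L\Phi=0\}$ is locally a manifold. Moreover,

$$
\Lambda\Phi(\zeta,s,0)=|y|^2+2z\,y^T\nu+s^2|\nu|^2+\frac{(z+s)^k-(z-s)^k}{2s}.
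$$

Its $\zeta$-gradient vanishes at $\zeta=0$ for every $s$. At $s=0$, its quadratic part is $|y|^2$, with the additional term $3z^2$ if $j=1$.

This form is positive definite on the kernel of the derivative in (11). On that kernel, $y=0$ implies $\nu=0$, and it also implies $z=0$ when $q>n$. When $q=n$, the term $3z^2$ is present. We may therefore define $\hat\zeta(s,\varepsilon)$ as the unique nearby minimizer of $\Lambda\Phi$ on $\{L\Phi=0\}$. Again, $\hat\zeta(s,0)=0$.

In both cases, put $\psi(s,\varepsilon)=\Lambda\Phi(\hat\zeta(s,\varepsilon),s,\varepsilon)$. This function is even in $s$, and the chain rule gives

$$
\psi(s,0)=s^{2j}\mathbf 1,\qquad
\partial_{\varepsilon_i}\psi(s,0)=s^{2d_i}\mathbf e_{\beta_i}+O(s^{2d_i+2}).
$$

Consequently, the map

$$
\varepsilon\longmapsto\big(\partial_s^{2d}\psi(0,\varepsilon)\big)_{0\le d<j}\in\mathbb R^{jc}\tag{12}
$$

vanishes at $0$ and has an invertible block-triangular derivative there.

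### 3. Persistence and exact order

Perturb $h_*$ slightly in $C^{k+2}$. The implicit function theorem preserves the definitions of $\hat\zeta$ and $\psi$, and changes $\psi$ only slightly in $C^k$. Evenness is preserved by uniqueness. The perturbed map (12) has a zero $\varepsilon$ near $0$. Fix this schedule. Then

$$
\psi(s)=\psi_js^{2j}+O(s^{2j+2}),
$$

where $\psi_j$ is close to $\mathbf 1$. In Case II, therefore, $\psi(s)\ge0$ for small $s$.

For every nearby $\zeta$, there is a point $\zeta'$ with $L\Phi(\zeta',s)=0$ and $|\zeta-\zeta'|\le C|L\Phi(\zeta,s)|$. In Case I, this point is $\hat\zeta$. In Case II, minimality gives $0\le\psi(s)\le\Lambda\Phi(\zeta',s)$. Thus, in both cases,

$$
|\Phi(\zeta,s)|\ge\gamma|\psi(s)|\ge\gamma' s^{2j}.
$$

This gives output separation at least a constant times $|x-x'|^k$ for nearby pairs whose direction is close to the $z$-axis. The remaining nearby pairs are separated linearly, because $\ker DF_0(0)$ is that axis.

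Finally, the pairs determined by $\hat\zeta(s)$ have distance comparable to $|s|$ and output separation comparable to $|s|^k$. They converge to the state component of $\hat\zeta(0)$. The order at that state is exactly $k$, and (1) gives the asserted risk. ∎

## Appendix D. Proof for Long Schedules

### 1. The cubic modulus

For a nonzero vector $v$ and a complement $W$ of $\mathbb Rv$, consider the $q\times2n$ matrix

$$
B=\big[\,J|_W,\ \ D^2F[v,\cdot\,],\ \ D^3F[v,v,v]\,\big].
$$

For fixed $v$, the pair $(Jv,B)$ is a surjective linear function of the $3$-jet. The conditions $Jv=0$ and $\operatorname{rank}B<2n$ have codimension $q+c$, and they do not depend on $W$. Allowing the direction of $v$ to vary leaves codimension at least

$$
q+c-(n-1)=n+2c.
$$

If $2c\ge m$, property (G) shows that $B$ is injective at every singular nonreturning configuration. Hence the corank is one, $\dim V=2n-1$, and $\Gamma>0$.

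Normalize $\|v\|_\infty=1$ and translate $\bar x$ to $0$. For $\nu\in W$, Taylor expansion gives

$$
\begin{aligned}
&\frac{F(x+s(v+\nu))-F(x-s(v+\nu))}{2s}\\
&\qquad=J\nu+D^2F[v,x]+\frac{s^2}{6}D^3F[v,v,v]+O\big((|x|+|\nu|+s^2)^2\big).
\end{aligned}\tag{13}
$$

Since $B$ is injective, the remainder is negligible relative to the sum of the first three terms. That sum has $\ell_\infty$ norm at least $s^2\Gamma/6$. Equality is attained by taking $(x,\nu)$ to be $s^2$ times a suitable fixed vector.

The state separation is $2|s|(1+o(1))$. Any sequence of pairs tending to $0$ with bounded cubic ratio has directions tending to $\pm v$, so (13) covers all relevant sequences. This proves (5).

### 2. A singular schedule has no ambiguous pair

Assume $2c>m$, equivalently

$$
2q>m+4n-2.\tag{14}
$$

Consider, for $\bar x,x,x'\in U$ with $x\ne x'$ and a unit vector $v$, the $2q$ equations

$$
Dh(\phi_{t_i}\bar x)\,D\phi_{t_i}(\bar x)v=0,\qquad
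h(\phi_{t_i}x)=h(\phi_{t_i}x'),\qquad 1\le i\le m.
$$

The first group constrains derivatives at distinct points and is linearly independent. The second group constrains only values.

If $x,x'$ lie on different orbits, the second group involves $2m$ distinct points. Otherwise, after interchanging them, $x'=\phi_\sigma x$ with $\sigma>0$. Its $i$th equation then involves $\phi_{t_i+\sigma}x$, which occurs in none of its earlier equations. In either case the second group is independent.

By interpolation of $1$-jets, all $2q$ equations are independent conditions on $g\in\mathcal G$. The parameters $(\tau,\bar x,v,x,x')$ have dimension $m+4n-2$. Lemma 1 and (14) exclude solutions for a generic sensor.

### 3. A schedule has at most one aperiodic singular point

Suppose that distinct states $x,x'\in U$ have unit kernel vectors $v,v'$. This imposes $2q$ derivative equations, with $m+4n-3$ parameters. Wherever the equations are independent, Lemma 1 excludes them.

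Dependence requires two sampled states and their transported kernel lines to coincide. After interchanging $x,x'$ if necessary, we then have $x'=\phi_\sigma x$ and $v'\parallel D\phi_\sigma(x)v$ for some $\sigma>0$. The equations become

$$
Dh(\phi_tx)\,D\phi_t(x)v=0,\qquad t\in\{t_1,\dots,t_m\}\cup\{t_1+\sigma,\dots,t_m+\sigma\}.
$$

Fix the pattern of coincidences $t_i=t_l+\sigma$, and let $e$ be their number. These relations are linearly independent, since their larger indices $i$ are distinct and exceed $1$. The parameters $(\tau,\sigma,x,v)$ therefore have dimension $2n-1+m-e$.

There are $2m-e$ distinct sampled states, so the number of independent equations is

$$
(2m-e)p=q+(m-e)p\ge2n+m-e.
$$

Lemma 1 excludes each of the finitely many patterns.

### 4. The global risk

The minimizing pairs in (13), together with (1), give

$$
R_X^\star\ge\tfrac12(2\delta/\mu^{(3)})^{1/3}(1-o(1)).
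$$

For the reverse inequality, take pairs attaining the supremum in (1), and let $r_\delta$ be their separation. Injectivity and compactness imply $r_\delta\to0$. The lower bound implies $\delta=o(r_\delta)$. Every accumulation point of these pairs is therefore singular, and so equals $\bar x$. The definition of the modulus now gives

$$
2\delta\ge(\mu^{(3)}-o(1))\,r_\delta^3.
$$

Substituting $\mu^{(3)}=\Gamma/24$ proves (6) and completes part (b).

### 5. Sharpness of the global threshold

Assume $2c\le m$. Apply Case I of Appendix C with $j=1$ at an interior point $\bar x$ of $U$. It uses a set $I$ of $c$ sampling times. Choose a disjoint set $I'\subset\{2,\dots,m\}$ with $c-1$ elements.

Choose two further states $x',x''$ near $\bar x$, in the interior of $U$ and in the same flow box. All $3m$ sampled states are distinct. We may therefore also prescribe the germs of $\mathcal H_{\bar\tau}$ at these two states to be $J'(x-x')$ and $J''(x-x'')$.

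Choose the columns of $J''$ and the last $n-1$ columns of $J'$ to complete $\{E_1\}\cup\{E_i:i\in I'\}$ to a basis of $\mathbb R^q$. Choose the first column of $J'$ so that the first column of $J'-J''$ is $E_1+\sum_{i\in I'}E_i$.

After retiming, equality of the outputs at $x'+\xi'$ and $x''+\xi''$ reads

$$
J'\xi'-J''\xi''+\sum_{i\in I'}\varepsilon_iE_i=0.
$$

This is an invertible linear system in $(\xi',\xi'',\varepsilon_{I'})$. The singularity equation $\psi(0,\varepsilon)=0$ involves only $\varepsilon_I$ and has invertible derivative in those variables. By the implicit function theorem, the combined system remains solvable under small perturbations of the sensor. This proves part (c). ∎
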